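# Learning via Generalisation Bounds that Hold on Every Data Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalisation bound predicts how a trained model will perform on examples whose labels have not been seen. To do so it assumes a link between past and future, such as independence or mixing. Online PAC-Bayes bounds, including the Wasserstein ones, need no such link, but they only cover examples whose labels have already been revealed. We show that the link can be replaced by an average over time scales.

Cut an arbitrary stream of $m$ examples, with labels in $\mathcal Y$, into windows of length $1,2,4,\dots,m$, and let an arbitrary learner deploy a model on each window. We estimate the model's loss on its window from the past and from unlabelled inputs. The mean squared errors, summed over all scales, are at most $4\ln|\mathcal Y|$, however long the stream is. We then determine the price of uniformity at a random scale. *(i)* Over all posteriors within KL divergence $\kappa$ of any data-dependent prior, the optimal error is of order $\sqrt{\ln|\mathcal Y|\ln\kappa/\ln m}$. The same method gives a Wasserstein bound with a vanishing coefficient. *(ii)* Over any data-dependent class of VC dimension $d$, the optimal error is $\sqrt{d/\ln m}$, up to powers of $\ln\ln m$. As a consequence, a class is learnable on arbitrary streams in this sense exactly when its VC dimension is finite, even if it is not online learnable.

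## 1 Introduction

Statistical learning theory asks what the data seen so far say about the loss a model will incur next. For a hypothesis space $\mathcal H$, a data space $\mathcal Z$ and a loss $\ell:\mathcal H\times\mathcal Z\to\mathbb R$, the usual answer assumes that training and test points are independent draws from one distribution $\mu$. It compares the population risk $\mathrm R_\mu$ with the empirical risk $\hat{\mathrm R}_{\mathcal S}$ on a sample of size $m$. For instance, for losses in $[0,1]$ and a data-free prior $\pi$, with probability at least $1-\delta$ every posterior $\rho$ satisfies [Mau04]

$$\mathbb E_{h\sim\rho}\big[\mathrm R_\mu(h)-\hat{\mathrm R}_{\mathcal S}(h)\big]\le\sqrt{\frac{\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt m/\delta)}{2m}}.\tag{1}$$

Several works replace the KL divergence by a Wasserstein distance $\mathrm W$, which accommodates deterministic predictors [AEMM22, VHSG23, VHSG24, BOF26]. Building on online PAC-Bayes [HG22], Viallard, Haddouche, Şimşekli and Guedj [VHSG23] also drop the independence of the data. For a non-negative $L$-Lipschitz loss and predictable priors with conditional second moments at most one, they prove

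$$\frac1m\sum_{i=1}^m\mathbb E_{h\sim\rho_i}\Big[\mathbb E[\ell(h,z_i)\mid\mathcal F_{i-1}]-\ell(h,z_i)\Big]\le\frac{2L}m\sum_{i=1}^m\mathrm W(\rho_i,\pi_i)+\sqrt{\frac{2\ln(1/\delta)}m}.\tag{2}$$

This generality has two costs. *(i)* The bound is retrospective. It certifies a period only once all its labels are known, whereas (1) concerns future data. *(ii)* The coefficient of the Wasserstein term does not decrease with $m$.

The first cost looks unavoidable. Bounds for dependent or shifting data use mixing coefficients or discrepancy terms [BBC+10, KM15, AG18]. Without assumptions, unlabelled test inputs do not identify the test error [GBL+22]. Even for i.i.d. data, the risk of some algorithms cannot be estimated from their training sample [GNSW24]; see also [FKR+26].

There is, however, a positive result for a single bounded sequence. Drucker [Dru13] showed that its average over a window of random position and length can be predicted with squared error $O(1/\ln m)$. Qiao and Valiant [QV19] proved this optimal, and a related lemma appears in [FKT17]. This applies to the losses of a hypothesis fixed in advance, and it leads to learning algorithms for fixed finite classes [QV21]. It does not apply to a model that is retrained for every window, since each window then has its own loss sequence. It also does not cover infinite VC classes.

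**Contributions.** We prove generalisation bounds about future data that assume nothing on the stream and nothing on the learner.

*(i)* We give an explicit procedure that estimates the loss of any deployed model from unlabelled inputs. Its root mean squared error exceeds $\varepsilon$ on at most $4\ln|\mathcal Y|/\varepsilon^2$ time scales (Theorem 1).

*(ii)* We obtain PAC-Bayes bounds in which the ratio $\mathrm{KL}/m$ of (1) becomes $\ln\mathrm{KL}/\ln m$, and in which the Wasserstein term has a vanishing coefficient (Theorems 2 and 3).

*(iii)* We show that VC theory survives on arbitrary streams, with $\ln m$ in the role of the sample size (Theorem 4). Learnability is then characterised by the VC dimension, not by the Littlestone dimension that governs online learning (Corollary 6).

*(iv)* We prove that Theorems 1 and 2 are optimal up to constants, and Theorem 4 up to powers of $\ln\ln m$ (Theorem 5).

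**Outline.** Section 2 sets up the problem, Section 3 states the bounds, and Section 4 gives the algorithms. Appendix A discusses the modelling choices, and the proofs are in Appendix B.

## 2 Our framework

**Framework.** Let $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X$ is any set and $2\le|\mathcal Y|<\infty$. The loss is measurable in $h$. For $\rho$ in the set $\mathcal M(\mathcal H)$ of probability measures, we write $\ell(\rho,z)=\mathbb E_{h\sim\rho}\ell(h,z)$, and we extend risks to $\rho$ in the same way. A *stream* is any sequence $z_s=(x_s,y_s)$, $1\le s\le m=2^n$.

**Windows.** A *window of scale* $j\in\{0,\dots,n\}$ is a set $I=\{(i-1)2^j+1,\dots,i2^j\}\subseteq\{1,\dots,m\}$. Scale $j$ describes a system that receives its labels, and retrains, every $2^j$ examples. The *deployment risk* on $I$ is

$$\mathrm R_I(h)=\frac1{|I|}\sum_{s\in I}\ell(h,z_s).$$

Just before $I$ begins, a learner *announces* a distribution $\pi_I\in\mathcal M(\mathcal H)$ or a non-empty set $\mathcal H_I\subseteq\mathcal H$. Announcements are arbitrary.

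**Monitors.** For each window $I$, a *monitor* sees the examples before $I$, the announcements made up to the start of $I$, and the inputs $(x_s)_{s\in I}$. It sees no label in $I$ and nothing after $I$. It outputs pseudo-labels $q_{I,s}\in\mathcal M(\mathcal Y)$, which define

$$\tilde{\mathrm R}_I(h)=\frac1{|I|}\sum_{s\in I}\mathbb E_{y\sim q_{I,s}}\,\ell(h,(x_s,y)),\qquad\Delta_I(h)=\mathrm R_I(h)-\tilde{\mathrm R}_I(h).$$

Thus $\tilde{\mathrm R}_I$ replaces the empirical risk, and $\Delta_I$ is our generalisation gap. A monitor is *inductive* if $q_{I,s}=q_I(\cdot\mid x_s)$ for a label model $q_I$ chosen before any input of $I$ is seen.

**Averaging over scales.** We bound sums $\sum_I\frac{|I|}m a_I$ over all windows. Such a sum averages $a_I$ within each scale and then adds the $n+1$ averages. A *random window* has a uniform scale and a uniform position within that scale. By Markov's inequality,

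$$\sum_I\frac{|I|}m\varepsilon_I^2\le V\quad\Longrightarrow\quad\varepsilon_I\le\sqrt{\frac V{\delta(1+\log_2m)}}\ \text{ with probability at least }1-\delta.\tag{3}$$

**Reference predictor.** Fix any label model $\nu(y\mid x)>0$, and let

$$\mathcal C=\frac1m\sum_{s=1}^m\ln\frac1{\nu(y_s\mid x_s)}$$

be its cross-entropy on the stream. The uniform model gives $\mathcal C=\ln|\mathcal Y|$ on every stream.

**Wasserstein distance.** When $\mathcal H$ carries a metric $d_{\mathcal H}$, $\mathrm W(\rho,\pi)$ is the infimum of $\mathbb E\,d_{\mathcal H}(h,h')$ over couplings of $\rho$ and $\pi$.

## 3 Generalisation bounds on arbitrary streams

Our upper bounds are deterministic, and each holds for every stream and every sequence of announcements. In particular, the data may react to the deployed models.

### 3.1 PAC-Bayes bounds with arbitrary priors

We begin with the risk of the announced predictor itself.

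**Theorem 1.** *Assume $\ell\in[0,1]$. There is an inductive monitor such that*

$$\sum_I\frac{|I|}m\,\Delta_I(\pi_I)^2\le4\,\mathcal C.$$

The next result treats $\pi_I$ as a prior. It covers all posteriors at once, including those chosen after the labels of $I$ are revealed.

**Theorem 2.** *Assume $\ell\in[0,1]$ and let $\kappa\ge1$. There is an inductive monitor such that, for every window $I$ and every $\rho$ with $\mathrm{KL}(\rho\|\pi_I)<\infty$,*

$$|\Delta_I(\rho)|\le7\varepsilon_I\Big(1+\frac{\mathrm{KL}(\rho\|\pi_I)}\kappa\Big),$$

*where the numbers $\varepsilon_I\ge0$ do not depend on $\rho$ and satisfy*

$$\sum_I\frac{|I|}m\varepsilon_I^2\le2\lceil\log_2(6\kappa)\rceil\,\mathcal C.$$

For Lipschitz losses, only the loss of the prior has to be normalised.

**Theorem 3.** *Let $\mathcal H$ be a compact metric space covered by $N_\alpha$ balls of radius $\alpha$. Assume that $\ell$ is $L$-Lipschitz in $h$ and that $\ell(\pi_I,\cdot)\in[0,1]$ for all $I$. There is an inductive monitor such that, for every window $I$ and every $\rho\in\mathcal M(\mathcal H)$,*

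$$|\Delta_I(\rho)|\le\varepsilon_I\big(2+8L\,\mathrm W(\rho,\pi_I)\big)+8L\alpha,$$

*where the numbers $\varepsilon_I\ge0$ do not depend on $\rho$ and satisfy*

$$\sum_I\frac{|I|}m\varepsilon_I^2\le2\lceil\log_2(4+2\ln N_\alpha)\rceil\,\mathcal C.$$

The proofs are in Appendices B.1 and B.2.

**High-level ideas of the proofs.** Each label is forecast once per scale, and shorter windows use more recent information. The error on a window is therefore a sum of *revisions*, each being the change in forecast from one scale to a finer one. We control the accumulated revisions by a smooth potential, which produces first-order and second-order terms. We then use the coefficients of the first-order terms as the logits of the forecasts. With this choice, both kinds of terms together are bounded by a sum of KL differences that telescopes across scales.

**Analysis of our bounds.** Combining Theorem 2 with (3), with probability at least $1-\delta$ over the window, every $\rho$ with $\mathrm{KL}(\rho\|\pi_I)\le\kappa$ satisfies

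$$\big|\mathrm R_I(\rho)-\tilde{\mathrm R}_I(\rho)\big|\le20\sqrt{\frac{\lceil\log_2(6\kappa)\rceil\ln|\mathcal Y|}{\delta\,(1+\log_2m)}}.$$

This bound is two-sided, and for fixed $\delta$ and $\mathcal Y$ it vanishes whenever $\kappa=m^{o(1)}$.

In Theorem 3, take a ball of fixed radius in $\mathbb R^d$, a fixed $L$, and $\alpha=1/\ln m$. The coefficient of $\mathrm W$ is then of order $L\sqrt{\ln|\mathcal Y|\,(\ln d+\ln\ln\ln m)/\ln m}$ in root mean square. It vanishes with $m$, unlike the coefficient $2L$ in (2).

**Role of data-dependent priors.** In [VHSG23], a prior must not depend on the examples used to evaluate it. We need no such condition. The prior may overfit the whole past, and it may even have been built with knowledge of the future labels. It only has to be announced.

**Role of the scales.** No guarantee is possible at one prescribed scale, since an adversary can toss a fresh coin for the common label of each window. Our results say that the adversary has a bounded budget to share among the scales, and that this budget does not grow with the stream.

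**Comparison with the literature.** Averaging over dyadic scales comes from [Dru13]. A doubly logarithmic dependence on the size of a class first appeared in [QV21], which obtains excess risk $O((\ln\ln|\mathcal H|+\ln\ln m)/\ln m)$ for a fixed finite class. For that task, their rate is better than the one implied by Theorem 2. Their algorithm selects a hypothesis, whereas we estimate the risks of all posteriors around a prior that changes with each window.

Forecasts that pass prescribed tests are the subject of defensive forecasting [VTS05] and outcome indistinguishability [DKR+21]. There, labels are revealed after each round or the data are i.i.d. Here the labels of the whole tested window are withheld.

### 3.2 Uniform bounds for VC classes

Inductive monitors cannot handle all VC classes. They fail at every scale for thresholds on the line (Appendix A). Looking at the inputs of a window jointly removes this obstacle.

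We say that $\mathcal F\subseteq\mathcal H$ has *dimension at most $d$* if the following holds for every finitely supported $\lambda\in\mathcal M(\mathcal X)$ and every $\alpha\in(0,1]$. The set $\mathcal F$ has an $\alpha$-net of size at most $(30/\alpha)^d$ for the pseudo-metric

$$\mathbb E_{x\sim\lambda}\max_y\big|\ell(h,(x,y))-\ell(h',(x,y))\big|.\tag{4}$$

For binary classifiers and the zero-one loss, (4) is the probability of disagreement. Haussler [Hau95] bounds the corresponding packing numbers of a class of VC dimension $d\ge1$ by $e(d+1)(2e/\alpha)^d\le(30/\alpha)^d$. Such a class therefore has dimension at most $d$.

**Theorem 4.** *Assume $\ell\in[0,1]$, let $n\ge2$ and $d\ge1$ be integers, and assume that every announced set $\mathcal H_I$ has dimension at most $d$. There is a monitor such that*

$$\sum_I\frac{|I|}m\sup_{h\in\mathcal H_I}\Delta_I(h)^2\le c\,(1+\mathcal C)\,d\ln^3n,$$

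*where $c$ is a universal constant.*

The proof is in Appendix B.3. For binary classification, the uniform error on a random window is thus $O\big(\sqrt{d(\ln\ln m)^3/\ln m}\big)$ in root mean square.

**High-level ideas of the proof.** Descend from a long window to a short one along a random path, and record at each step the block just to the left of the path. These blocks appear in chronological order and shrink geometrically. All later blocks therefore lie inside the current window, where the inputs are visible. The path thus defines a transductive online problem [BKM97], in which the VC dimension controls the number of experts.

It remains to find a good expert. We build pseudo-labels in hindsight by the boosting argument behind weak regularity and multicalibration [TTV09, HKRR18], passing them from each window to its sub-windows. A typical path meets few corrections, so these pseudo-labels have a short description along it. The halving algorithm [Lit88] then learns them.

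### 3.3 Lower bounds

**Theorem 5.** *Let $\mathcal Y=\{-1,1\}^B$, $\kappa\ge1$, and let $d\ge1$ be an integer. Consider any of the following cases.*

| Case | Error $\mathcal E_I$ | Value of $b$ |
|---|---|---|
| *(i)* one predictor | $\lvert\Delta_I(\pi_I)\rvert$ | $1$ |
| *(ii)* a KL ball | $\sup\{\lvert\Delta_I(\rho)\rvert:\mathrm{KL}(\rho\Vert\pi_I)\le\kappa\}$ | $\lfloor\log_2(2\kappa)\rfloor$ |
| *(iii)* sets of dimension at most $d$ | $\sup_{h\in\mathcal H_I}\lvert\Delta_I(h)\rvert$ | $\max\{1,\lfloor d/\log_2(d+2)\rfloor\}$ |

*For every $n$, there are a problem with loss in $\{0,1\}$, data-free announcements and a random stream such that every monitor satisfies, on every window $I$,*

$$\mathbb E\,\mathcal E_I^2\ge\frac1{24}\min\Big\{1,\frac{Bb}{n+1}\Big\}.$$

*In case (iii) with $B=1$, each $\mathcal H_I$ is a class of binary classifiers of VC dimension at most $d$.*

The proof is in Appendix B.4.

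**Analysis of our bounds.** Theorems 1 and 2 are optimal up to constants, jointly in $m$, $|\mathcal Y|$ and $\kappa$. Theorem 4 is optimal up to a factor $O(\ln^4n)$ in squared error. Since the lower bound holds on each window, no other data-independent choice of window does better.

The results also separate two complexities that play the same role for i.i.d. data. On arbitrary streams, a KL budget $\kappa$ costs about $\ln\kappa$ scales, whereas a VC dimension $d$ can cost nearly $d$ scales.

## 4 Learning via pseudo-labelled risks

### 4.1 The monitoring algorithm

Theorems 1 to 3 use one algorithm with three different potentials.

**Potentials.** For a finitely supported signed measure $\xi$ on $\mathcal Z$, write $\xi(f)=\int f\,d\xi$ and $\|\xi\|=\sup_{f:\mathcal Z\to[0,1]}|\xi(f)|$. For $\beta\ge1$, a *$\beta$-potential* is a squared seminorm $\Phi$ on such measures, together with functions $\nabla\Phi(\xi):\mathcal Z\to\mathbb R$, such that

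$$\Phi(\xi)\le\|\xi\|^2,\qquad\Phi(\xi+\zeta)\le\Phi(\xi)+\zeta\big(\nabla\Phi(\xi)\big)+\beta\|\zeta\|^2.\tag{5}$$

The basic example is $\Phi(\xi)=\xi(f)^2$ for $f:\mathcal Z\to[0,1]$, with $\nabla\Phi(\xi)=2\xi(f)f$ and $\beta=1$.

**Algorithm.** Suppose a $\beta$-potential $\Phi_I$ is available at the start of each window $I$. Set $r=\lceil\log_2(2\beta+2)\rceil$ and $D=2^r$. For a window $J$ of scale $j$, let $J^{(k)}$ be the window of scale $j+kr$ containing it, when this scale is at most $n$.

For $s\in J$, define the next forecast $q^+_{J,s}$ as follows. If $j\ge r$, it is $q_{J'}(\cdot\mid x_s)$, where $J'\ni s$ has scale $j-r$. If $j<r$, it is $\delta_{y_s}$. The *revision* of $J$, known once $J$ ends, is

$$\zeta_J=\frac1{|J|}\sum_{s\in J}\delta_{x_s}\otimes\big(q^+_{J,s}-q_J(\cdot\mid x_s)\big).$$

At the start of $J$, let $A_{J,k}=D^{-k}\sum_{J'}\zeta_{J'}$, where $J'$ ranges over the windows of scale $j$ that lie in $J^{(k)}$ and precede $J$. The monitor outputs

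$$q_J(y\mid x)\propto\nu(y\mid x)\,e^{\psi_J(x,y)},\qquad\psi_J=\sum_{k\ge1:\ j+kr\le n}2^k\,\nabla\Phi_{J^{(k)}}(A_{J,k}).\tag{6}$$

This uses only completed windows and announcements already made, so it defines an inductive monitor.

For Theorem 1, $\psi_J$ is a linear combination of the losses of the models deployed on longer windows. The monitor keeps $n+1$ models and $O(n^2)$ running sums, and stores no data. Besides evaluating these models, it needs $O(n^2|\mathcal Y|)$ operations per example.

### 4.2 Learning algorithms

**Wasserstein regularisation.** Let $\varepsilon$ be the bound on $\varepsilon_I$ given by Theorem 3 and (3). Choose

$$\hat\rho_I\in\operatorname*{argmin}_{\rho\in\mathcal M(\mathcal H)}\Big\{\tilde{\mathrm R}_I(\rho)+8L\varepsilon\,\mathrm W(\rho,\pi_I)\Big\}.$$

Applying Theorem 3 to $\hat\rho_I$ and to a competitor shows that, with probability at least $1-\delta$ over the window,

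$$\mathrm R_I(\hat\rho_I)\le\inf_\rho\big\{\mathrm R_I(\rho)+16L\varepsilon\,\mathrm W(\rho,\pi_I)\big\}+4\varepsilon+16L\alpha.$$

The experiments of [VHSG23] shrink the weight of the Wasserstein regulariser by hand. For the pseudo-labelled risk, a vanishing weight follows from the bound.

**Classification.** Minimising $\tilde{\mathrm R}_I$ over a class gives an analogue of the fundamental theorem of statistical learning. Below, $\mathbb E_I$ is the expectation over a random window.

**Corollary 6.** *For a non-empty class $\mathcal H$ of binary classifiers with the zero-one loss, the following are equivalent.*

*(i) $\mathcal H$ has finite VC dimension.*

*(ii) There are monitors with $\mathbb E_I\sup_{h\in\mathcal H}|\Delta_I(h)|\to0$ as $m\to\infty$, uniformly over streams.*

*(iii) There are rules choosing $\hat h_I\in\mathcal H$ from the examples before $I$ and the inputs of $I$ such that $\mathbb E_I[\mathrm R_I(\hat h_I)-\min_{h\in\mathcal H}\mathrm R_I(h)]\to0$, uniformly over streams.*

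*Proof.* Theorem 4 gives (i)⇒(ii). A minimiser of $\tilde{\mathrm R}_I$ has excess risk at most $2\sup_h|\Delta_I(h)|$, which gives (ii)⇒(iii). If (i) fails, take $m$ shattered inputs with independent uniform labels. On every window, some hypothesis has risk $0$, while any rule has expected risk $1/2$. ∎

The benchmark in (iii) is the best hypothesis for that particular window. The guarantee therefore allows arbitrary concept drift.

## 5 Conclusion and Perspectives

PAC-Bayes and VC bounds about future data remain valid on arbitrary streams, once the empirical risk is replaced by a pseudo-labelled risk and a limited number of time scales is conceded.

The rates are logarithmic in $m$, as Theorem 5 shows they must be, and the bounds do not say in advance which windows are the bad ones. The monitor of Theorem 4 is not efficient and its constants are large. We report no experiments. It remains open to close the $\ln\ln m$ gap for VC classes, to find the optimal excess risk in Corollary 6, and to allow heavy-tailed losses under the prior as in [VHSG23].

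## Appendix A. Additional insights on Section 3

**Unlabelled inputs are needed.** Draw an independent uniform sign $c_I$ for each window. Let $x_s$ list the signs of the $n+1$ windows containing $s$, and let $y_s=1$. At scale $j$, deploy the classifier that returns coordinate $j$. Its risk on $I$ is $\mathbf 1[c_I=-1]$. Any estimate based only on the past then has mean squared error at least $1/4$ on every window.

**Inductive monitors fail on thresholds.** We use the binary search stream of online learning. Let the $y_s$ be independent uniform signs, $x_s=\sum_{i<s}2^{-i}y_i$ and $\theta=\sum_{i\le m}2^{-i}y_i$. The classifier $h(x)=\operatorname{sign}(\theta-x)$ makes no error. For an inductive monitor, $y_s$ is independent of $q_I(\cdot\mid x_s)$, so $\mathbb E\,\tilde{\mathrm R}_I(h)=1/2$ on every window.

**Conditional risks.** Suppose that the stream is random and that $\pi_I$ depends only on the past. The risk used in (2) corresponds to $\bar{\mathrm R}_I(h)=|I|^{-1}\sum_{s\in I}\mathbb E[\ell(h,z_s)\mid\mathcal F_{s-1}]$. For $\ell\in[0,1]$, the PAC-Bayes–Azuma inequality [SLC+12] gives, with probability at least $1-\delta$,

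$$\sup_{\mathrm{KL}(\rho\|\pi_I)\le\kappa}|\bar{\mathrm R}_I(\rho)-\mathrm R_I(\rho)|^2\le\frac{\kappa+\ln(2/\delta)}{2|I|}.$$

The left side thus has mean at most $\min\{1,2\kappa/|I|\}$, which sums over the scales to $O(\ln(2\kappa))$. So the monitor of Theorem 2 also estimates conditional risks on the KL ball, with total expected squared error $O(\ln(2\kappa)\ln|\mathcal Y|)$.

## Appendix B. Proofs

### B.1 A bound for general potentials

Define the residual measure

$$\xi_I=\frac1{|I|}\sum_{s\in I}\delta_{x_s}\otimes\big(\delta_{y_s}-q_I(\cdot\mid x_s)\big).$$

It has total mass zero, and $\xi_I(\ell(h,\cdot))=\Delta_I(h)$.

**Lemma 7.** *For every stream and all $\beta$-potentials $\Phi_I$, the monitor (6) satisfies*

$$\sum_I\frac{|I|}m\Phi_I(\xi_I)\le2\lceil\log_2(2\beta+2)\rceil\,\mathcal C.$$

*Proof.*

**Step 1: Decompose the residual into revisions.** For $k\ge0$, let $T_{I,k}=D^{-k}\sum_{J:\,J^{(k)}=I}\zeta_J$, an empty sum being zero. At each $s\in I$, the successive revisions lead from $q_I(\cdot\mid x_s)$ to $\delta_{y_s}$. Hence $\xi_I=\sum_{k\ge0}T_{I,k}$. The triangle inequality for $\sqrt{\Phi_I}$ and the Cauchy–Schwarz inequality give

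$$\Phi_I(\xi_I)\le2\sum_{k\ge0}2^k\,\Phi_I(T_{I,k}).\tag{7}$$

**Step 2: Use smoothness.** For $k=0$, (5) gives $\Phi_I(T_{I,0})\le\|\zeta_I\|^2$. For $k\ge1$, add the terms of $T_{I,k}$ in chronological order. The partial sum before $J$ is $A_{J,k}$. Since $|I|D^{-k}=|J|$, repeated use of (5) gives

$$|I|\,\Phi_I(T_{I,k})\le\sum_{J:\,J^{(k)}=I}|J|\Big[\zeta_J\big(\nabla\Phi_I(A_{J,k})\big)+\beta D^{-k}\|\zeta_J\|^2\Big].$$

Insert these bounds in (7), sum over $I$, and group the terms by $J$. The first-order terms add up to $\zeta_J(\psi_J)$. The coefficient of $\|\zeta_J\|^2$ is at most

$$1+\beta\sum_{k\ge1}(2/D)^k=1+\frac{2\beta}{D-2}\le2.$$

Therefore

$$\sum_I|I|\,\Phi_I(\xi_I)\le2\sum_J|J|\Big[\zeta_J(\psi_J)+2\|\zeta_J\|^2\Big].\tag{8}$$

**Step 3: Telescope across scales.** Write $q_{J,s}=q_J(\cdot\mid x_s)$ and $\nu_s=\nu(\cdot\mid x_s)$. The norm $\|\zeta_J\|$ is at most the average total variation distance between $q^+_{J,s}$ and $q_{J,s}$. By Jensen's and Pinsker's inequalities,

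$$2|J|\,\|\zeta_J\|^2\le\sum_{s\in J}\mathrm{KL}(q^+_{J,s}\|q_{J,s}).$$

The function $\psi_J(x_s,\cdot)$ differs from $\ln(q_{J,s}/\nu_s)$ by a constant, so

$$\sum_y\big(q^+_{J,s}-q_{J,s}\big)(y)\,\psi_J(x_s,y)+\mathrm{KL}(q^+_{J,s}\|q_{J,s})=\mathrm{KL}(q^+_{J,s}\|\nu_s)-\mathrm{KL}(q_{J,s}\|\nu_s).$$

The right side of (8) is thus at most

$$2\sum_{s=1}^m\sum_{J\ni s}\Big[\mathrm{KL}(q^+_{J,s}\|\nu_s)-\mathrm{KL}(q_{J,s}\|\nu_s)\Big].$$

Fix $s$ and a residue class of scales modulo $r$. The corresponding terms telescope to at most $\mathrm{KL}(\delta_{y_s}\|\nu_s)=\ln(1/\nu(y_s\mid x_s))$. There are at most $r$ classes, so the total is at most $2rm\,\mathcal C$. ∎

### B.2 Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** Apply Lemma 7 with $\Phi_I(\xi)=\xi(\ell(\pi_I,\cdot))^2$ and $\beta=1$. ∎

The other two proofs use $p$-norm potentials, as in [Gen03]. For $p\ge2$, the space $L_p$ is 2-smooth [Pin94]:

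$$\|G+g\|_p^2\le\|G\|_p^2+2\|G\|_p^{2-p}\,\mathbb E\big[|G|^{p-2}Gg\big]+(p-1)\|g\|_p^2,$$

where the middle term is zero if $G=0$. So for functions $f_h:\mathcal Z\to[0,1]$ and a distribution $\pi$ on their indices,

$$\Phi(\xi)=\big(\mathbb E_{h\sim\pi}|\xi(f_h)|^p\big)^{2/p}$$

is a $(p-1)$-potential. By Hölder's inequality its gradient satisfies $|\nabla\Phi(\xi)|\le2\|\xi\|$. Consequently, a countable convex combination of such potentials, with weights $w_i$ and constants $\beta_i$, is a potential with constant $\sum_iw_i\beta_i$.

**Proof of Theorem 2.**

**Step 1: Choose the potential.** Let $p=2\kappa$ and

$$\Phi_I(\xi)=\frac34\sum_{i\ge0}4^{-i}\,\big\|h\mapsto\xi(\ell(h,\cdot))\big\|^2_{L_{p2^i}(\pi_I)}.$$

Its constant is $\beta=\frac34\sum_i4^{-i}(p2^i-1)=3\kappa-1$. With $\varepsilon_I^2=\Phi_I(\xi_I)$, Lemma 7 gives the stated bound on the $\varepsilon_I$.

**Step 2: Change measure.** Let $a=\sqrt{4/3}\,\varepsilon_I$, so that $\|\Delta_I\|_{L_{p2^i}(\pi_I)}\le2^ia$ for all $i$. If $a=0$, then $\Delta_I$ vanishes $\pi_I$-almost surely and the claim holds. Otherwise, Markov's inequality gives $\pi_I(|\Delta_I|>e2^ia)\le e^{-p2^i}$. With $\lambda=p/(4ea)$,

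$$\mathbb E_{\pi_I}e^{\lambda|\Delta_I|}\le e^{p/4}+\sum_{i\ge0}e^{p2^{i-1}}e^{-p2^i}\le e^{p/4}+1\le e^{p/2},$$

where we used $p\ge2$. The Donsker–Varadhan inequality yields

$$\mathbb E_\rho|\Delta_I|\le\frac{\mathrm{KL}(\rho\|\pi_I)+\kappa}\lambda=2ea\Big(1+\frac{\mathrm{KL}(\rho\|\pi_I)}\kappa\Big).$$

Finally, $2e\sqrt{4/3}<7$. ∎

**Proof of Theorem 3.**

**Step 1: Choose the potential.** For each of the $N_\alpha^2$ ordered pairs of centres of the cover, let

$$f_{h,h'}=\frac12+\frac{\ell(h,\cdot)-\ell(h',\cdot)}{2L\,d_{\mathcal H}(h,h')}\in[0,1],\qquad f_{h,h}=\frac12.$$

Set $p=2+2\ln N_\alpha$ and

$$\Phi_I(\xi)=\frac12\,\xi(\ell(\pi_I,\cdot))^2+\frac12\Big(N_\alpha^{-2}\sum_{h,h'}|\xi(f_{h,h'})|^p\Big)^{2/p}.$$

This is a $(p/2)$-potential. With $\varepsilon_I^2=\Phi_I(\xi_I)$, Lemma 7 gives the stated bound on the $\varepsilon_I$. Since $N_\alpha^{2/p}\le e$,

$$|\Delta_I(\pi_I)|\le\sqrt2\,\varepsilon_I,\qquad|\xi_I(f_{h,h'})|\le\min\{1,\sqrt2e\,\varepsilon_I\}.$$

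**Step 2: Transport.** The function $\Delta_I$ is $2L$-Lipschitz. Replacing arbitrary $h,h'\in\mathcal H$ by their nearest centres gives

$$|\Delta_I(h)-\Delta_I(h')|\le4L\alpha+2L\big(d_{\mathcal H}(h,h')+2\alpha\big)\min\{1,\sqrt2e\,\varepsilon_I\}\le8L\alpha+8L\varepsilon_I\,d_{\mathcal H}(h,h').$$

Integrate against a coupling of $\rho$ and $\pi_I$, take the infimum over couplings, and add the bound on $|\Delta_I(\pi_I)|$. ∎

### B.3 Proof of Theorem 4

Let $r=\lceil\log_2n\rceil$ and $D=2^r\ge n$. The *children* of a window of scale $j\ge r$ are its $D$ sub-windows of scale $j-r$. Windows of scale less than $r$ are *leaves*. This splits the windows into $r$ forests, one for each residue of the scale modulo $r$. We treat one forest at a time. All choices below are made by fixed rules.

A *forecast* on a window $P$ is a family $u=(u_s)_{s\in P}$ of distributions on $\mathcal Y$. The true labels define the forecast $y_P=(\delta_{y_s})_{s\in P}$. If $P$ is a child of $I$, set

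$$\operatorname{dist}_P(u,u')=\sup_{h\in\mathcal H_I}\Big|\frac1{|P|}\sum_{s\in P}\sum_y(u_s-u'_s)(y)\,\ell(h,(x_s,y))\Big|.$$

This pseudo-metric is convex in each argument. It is at most the average total variation distance between $u_s$ and $u'_s$, hence at most $1$.

For $\phi:\mathcal Z\to\mathbb R$, let $q_\phi(y\mid x)\propto\nu(y\mid x)e^{\phi(x,y)}$, which we also regard as a forecast. In Steps 1 to 3 we fix an accuracy $\epsilon>0$.

**Step 1: Build accurate forecasts in hindsight.** This construction is used only in the analysis. Set $\phi_I=0$ at the roots. For a child $P$ of $I$, start from $\phi=\phi_I$. While $\operatorname{dist}_P(y_P,q_\phi)>\epsilon$, choose $h\in\mathcal H_I$ and a sign $\sigma$ such that

$$\frac\sigma{|P|}\sum_{s\in P}\Big[\ell(h,z_s)-\mathbb E_{y\sim q_\phi(\cdot\mid x_s)}\ell(h,(x_s,y))\Big]>\epsilon,$$

and make the *correction* $\phi\leftarrow\phi+4\epsilon\sigma\,\ell(h,\cdot)$.

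Let $\Lambda_P(\phi)=-|P|^{-1}\sum_{s\in P}\ln q_\phi(y_s\mid x_s)\ge0$. By Hoeffding's lemma, each correction lowers $\Lambda_P$ by at least $4\epsilon^2-(4\epsilon)^2/8=2\epsilon^2$. The loop therefore stops, after $N_P$ corrections, at a function $\phi_P$ with $\operatorname{dist}_P(y_P,q_{\phi_P})\le\epsilon$.

Summing over the children of $I$ gives

$$2\epsilon^2\sum_P|P|N_P\le|I|\Lambda_I(\phi_I)-\sum_P|P|\Lambda_P(\phi_P).$$

These inequalities telescope over the forest, so

$$\sum_{P\text{ not a root}}\frac{|P|}mN_P\le\frac{\mathcal C}{2\epsilon^2}.\tag{9}$$

**Step 2: Describe these forecasts along a path.** Fix a leaf $\omega$, with path $I_0\supset I_1\supset\dots\supset I_K=\omega$ from its root, where $K\le n$. Call round $k\in\{1,\dots,K\}$ *active* if $I_k$ is not the first child of $I_{k-1}$. In that case, let $P_k$ be the child just before $I_k$. For active rounds $i$,

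$$P_i\text{ precedes }I_{k-1}\ \text{ if }i<k,\qquad P_i\subset I_{k-1}\ \text{ if }i\ge k.\tag{10}$$

So for any given $\omega\subset I_{k-1}$, the monitor of $I_{k-1}$ knows the inputs of all the $P_i$, and the labels of those with $i<k$. It also knows $\mathcal H_{I_0},\dots,\mathcal H_{I_{k-1}}$.

Let $M=(30n^2)^d$. For each $i$ such that some round $k\ge i$ is active, let $\lambda_i$ be the average, over these rounds, of the empirical input distributions of the $P_k$. Choose an $n^{-2}$-net $h_{i,1},\dots,h_{i,M}$ of $\mathcal H_{I_{i-1}}$ for (4) with $\lambda=\lambda_i$, allowing repetitions. Each $h\in\mathcal H_{I_{i-1}}$ then has one net point that is within $1/n$ of it on every active $P_k$ with $k\ge i$.

An *expert* is a finite list of tuples

$$(i,\tau,\sigma,a)\in\{1,\dots,K\}\times\{\text{path},\text{side}\}\times\{\pm1\}\times\{1,\dots,M\}.$$

In an active round $k$, it forecasts $q_\phi$ on $P_k$, where $\phi=4\epsilon\sum\sigma\,\ell(h_{i,a},\cdot)$. The sum is over its path tuples with $i<k$ and its side tuples with $i=k$. By (10), the monitor of $I_{k-1}$ can compute this forecast. Give each list of length $N$ the weight $\frac12(8nM)^{-N}$. The total weight is at most $1$.

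Consider the expert that lists the corrections made at each $I_i$ as path tuples, and those made at each $P_i$ as side tuples. Every hypothesis is replaced by its net point, and the index $a$ is arbitrary if no round $k\ge i$ is active. The length of this expert is

$$N(\omega)=\sum_{i=1}^KN_{I_i}+\sum_{i\text{ active}}N_{P_i}.$$

A window $P$ occurs as some $I_i$ for a fraction $|P|/m$ of the leaves, and as some $P_i$ for at most the same fraction. By (9), the average over the leaves satisfies

$$\mathbb E_\omega N(\omega)\le\mathcal C/\epsilon^2.\tag{11}$$

Suppose $N(\omega)\le n$. The function $\phi_{P_k}$ is the sum of the corrections made at $I_1,\dots,I_{k-1}$ and at $P_k$. Hence this expert's function $\phi$ in round $k$ satisfies

$$\frac1{|P_k|}\sum_{s\in P_k}\max_y|\phi-\phi_{P_k}|(x_s,y)\le\frac{4\epsilon N(\omega)}n\le4\epsilon.$$

The derivative of $\phi\mapsto q_\phi(\cdot\mid x)$ in a direction $g$ has $\ell_1$ norm $\mathbb E|g-\mathbb Eg|\le\max_y|g(x,y)|$, with expectations under $q_\phi(\cdot\mid x)$. So $\operatorname{dist}_{P_k}(q_\phi,q_{\phi_{P_k}})\le2\epsilon$. This expert is therefore within $3\epsilon$ of $y_{P_k}$ in every active round.

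**Step 3: Apply halving.** An expert *survives* to round $k$ if it was within $3\epsilon$ of the true labels in all earlier active rounds. By (10), the monitor of $I_{k-1}$ knows which experts survive.

In an active round $k$, look for a forecast on $P_k$ that is within $3\epsilon$ of surviving experts carrying more than half of the surviving weight. Let $u_k^\epsilon$ be such a forecast if one exists, and the uniform forecast otherwise. The round *fails* if $\operatorname{dist}_{P_k}(u_k^\epsilon,y_{P_k})>6\epsilon$.

A failure at least halves the surviving weight. Indeed, if no such forecast exists, then $y_{P_k}$ is not one, so at most half of the weight survives. If one exists, the triangle inequality eliminates all experts within $3\epsilon$ of it.

When $N(\omega)\le n$, the expert of Step 2 always survives. The number of failures is then at most

$$1+N(\omega)\log_2(8nM).\tag{12}$$

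When $N(\omega)>n$, this bound holds because there are at most $n$ rounds.

**Step 4: Combine the accuracies.** We use Lepski's method [Lep90]. Run Steps 1 to 3 for each $\epsilon_v=2^{-v}$, $v=1,\dots,r$. In an active round $k$, take the largest $v^*\in\{0,\dots,r\}$ such that the closed balls with centres $u_k^{\epsilon_v}$ and radii $6\epsilon_v$, for $1\le v\le v^*$, contain a common forecast. Let $u_k(\omega)$ be such a forecast. Set $e_k(\omega)=\operatorname{dist}_{P_k}(u_k(\omega),y_{P_k})$, and $e_k(\omega)=0$ in inactive rounds.

If none of the first $v$ accuracies fails, then $y_{P_k}$ lies in the first $v$ balls. In that case $v^*\ge v$ and $e_k(\omega)\le12\cdot2^{-v}$. This bound also holds for $v=0$. Considering the first accuracy that fails, we obtain

$$e_k(\omega)^2\le144\cdot4^{-r}+576\sum_{v=1}^r\epsilon_v^2\,\mathbf 1[\text{round }k\text{ fails at accuracy }\epsilon_v].$$

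Sum over $k$ and use (11), (12) and $K4^{-r}\le1/2$:

$$\mathbb E_\omega\sum_{k=1}^Ke_k(\omega)^2\le264+576\,r\,\mathcal C\log_2(8nM).\tag{13}$$

**Step 5: Define the monitor.** On leaves, output uniform pseudo-labels. Let $I$ be any other window, at depth $k-1$. On its last child, output uniform pseudo-labels. On each other child $P$, output the average of $u_k(\omega)$ over the leaves $\omega$ in the child following $P$. For these leaves $P_k=P$. By Steps 2 to 4, this uses only information available for $I$.

The gap $\Delta_I(h)$ is an average over the $D$ children, and the last child contributes an error of at most $1$. By convexity,

$$\sup_{h\in\mathcal H_I}\Delta_I(h)^2\le\frac1D+\mathbb E_\omega\big[e_k(\omega)^2\mid\omega\subset I\big].$$

Multiply by $|I|/m$ and sum over the forest. The terms $1/D$ contribute $K/D\le1$, the leaves contribute at most $1$, and the rest is bounded by (13). Summing over the $r$ forests gives

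$$\sum_I\frac{|I|}m\sup_{h\in\mathcal H_I}\Delta_I(h)^2\le266\,r+576\,r^2\,\mathcal C\log_2(8nM).$$

Since $r=O(\ln n)$ and $\log_2(8nM)=O(d\ln n)$, the theorem follows. ∎

### B.4 Proof of Theorem 5

**Step 1: Superpose independent layers.** Split the $n+1$ scales into $\lceil(n+1)/b\rceil$ *bands* of at most $b$ consecutive scales. Let $G$ be the smallest odd integer such that $BG$ is at least the number of bands. Then

$$G\le\frac{n+1}{Bb}+2\le3\max\Big\{1,\frac{n+1}{Bb}\Big\}.$$

Each band receives a *layer*, which is a sequence $(\sigma_s)_{s\le m}$ of signs with uniform marginals. Different layers are independent. Assign at most $G$ bands to each label coordinate, and add layers of independent signs until each coordinate has exactly $G$ layers. The coordinate $y_s^i$ is the majority of its layers at time $s$. Each of these layers satisfies

$$\mathbb E[\sigma_sy_s^i]=\binom{G-1}{(G-1)/2}2^{-(G-1)}\ge\frac1{\sqrt{2G}}.$$

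Hypotheses are pairs $(i,g)$ with $g:\mathcal X\to\{\pm1\}$, and the loss is $\mathbf 1[g(x)\ne y^i]$. Consider a window $I$ whose band has layer $\sigma$ and coordinate $i$. We shall ensure two properties.

(a) Some $h^*=(i,g)\in\mathcal H_I$ satisfies $g(x_s)=\sigma_s$ for all $s\in I$.

(b) For each $s\in I$, the sign $\sigma_s$ is uniform given the information available to the monitor of $I$.

Let $\bar y_s^i$ be the mean of coordinate $i$ under $q_{I,s}$. By (b), $\mathbb E[\sigma_s\bar y_s^i]=0$. With (a), this gives

$$\mathbb E[-\Delta_I(h^*)]=\frac1{2|I|}\sum_{s\in I}\mathbb E\big[\sigma_s(y_s^i-\bar y_s^i)\big]\ge\frac1{2\sqrt{2G}}.$$

By Jensen's inequality, $\mathbb E\,\Delta_I(h^*)^2\ge1/(8G)$, which is at least the claimed bound. It remains to construct the layers.

**Step 2: Cases (i) and (ii).** Take $x_s=s$. For a band with smallest scale $j_0$, let $\sigma$ be constant on each window of scale $j_0$, with independent uniform values. A window $I$ of the band consists of at most $2^{b-1}$ such blocks, none of which has been observed. This gives (b).

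Let $\mathcal H_I$ consist of the pairs $(i,g)$ where $g(s)$ depends only on the index of the block of $s$, taken modulo $2^{b-1}$. This gives (a), and $|\mathcal H_I|\le2^{2^{b-1}}$.

In case (ii), let $\pi_I$ be uniform on $\mathcal H_I$. Then $\mathrm{KL}(\delta_{h^*}\|\pi_I)\le2^{b-1}\ln2\le\kappa$, so $\mathcal E_I\ge|\Delta_I(h^*)|$. In case (i), $\mathcal H_I$ contains the two constant classifiers, whose gaps are opposite. Taking $\pi_I$ to be the Dirac mass at one of them gives $\mathcal E_I=|\Delta_I(h^*)|$.

**Step 3: Case (iii).** Draw an independent uniform sign $c_{j,a}$ for the $a$-th window of each scale $j$. Let $a_j(s)$ be the index of the scale-$j$ window containing $s$. Define $x_s\in\mathbb R^{n+1}$, and the layer of a band $\mathcal B$, by

$$x_s^j=\sum_{a<a_j(s)}2^{-a}c_{j,a},\qquad\sigma_s=\prod_{j\in\mathcal B}c_{j,a_j(s)}.$$

Let $I$ be the $a$-th window of a scale $j\in\mathcal B$. The inputs up to the end of $I$ and the labels before $I$ do not depend on $c_{j,a}$. This sign is a factor of $\sigma_s$ for every $s\in I$, which gives (b).

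Let $\mathcal H_I$ consist of the pairs $(i,g_\theta)$ with

$$g_\theta(x)=\prod_{j\in\mathcal B}\operatorname{sign}(\theta_j-x^j),\qquad\theta\in\mathbb R^{\mathcal B},$$

where $\operatorname{sign}(0)=1$. For $\theta_j=\sum_a2^{-a}c_{j,a}$, the sign of $\theta_j-x_s^j$ is $c_{j,a_j(s)}$. This gives (a).

On $d+1$ points, each factor of $g_\theta$ produces at most $d+2$ patterns. If $b\ge2$, the class therefore produces at most $(d+2)^b\le2^d$ patterns and cannot shatter these points. If $b=1$, it is the class of thresholds, which has VC dimension $1$. In both cases the classifiers $g_\theta$ have VC dimension at most $d$, so $\mathcal H_I$ has dimension at most $d$. ∎
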